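# Viscosity forward-backward splitting with quasi-nonexpansive mappings in uniformly convex Banach spaces with uniformly Gâteaux differentiable norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the viscosity forward-backward method for finding a fixed point of a mapping $S$ that is also a zero of $A+B$, where $A$ is accretive. The space is uniformly convex with a uniformly Gâteaux differentiable norm, and a solution is assumed to exist. Under explicit control conditions, we prove strong convergence when $S$ and the forward step are nonexpansive only relative to the solution set, provided that $S$ and the forward-backward mapping are $\Delta$-demiclosed. Neither continuity of these mappings nor weak continuity of the duality mapping is needed, so all spaces $L_q$, $1<q<\infty$, are covered. Within this class of spaces, we show that weak demiclosedness can replace $\Delta$-demiclosedness exactly when the space has Opial's property.

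*Keywords:* Forward-backward splitting, viscosity approximation, accretive operator, quasi-nonexpansive mapping, $\Delta$-convergence, Opial's property.

*2020 MSC:* 47H06, 47H09, 47J25, 47J26.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. Constrained inverse problems and variational inequalities often ask for a point of
$$\Omega:=\operatorname{Fix}(S)\cap(A+B)^{-1}(0),$$
where $S:C\to C$, $B:C\to E$, and $A$ is accretive with resolvent $J_r^A=(I+rA)^{-1}$. Strongly convergent methods for this problem descend from Halpern's iteration [8],
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Sx_n,$$
and from Moudafi's viscosity method [12], which replaces the anchor $u$ by $f(x_n)$ for a contraction $f$. For nonexpansive $S$ in a Banach space, the usual proof compares the iterates with the curve
$$z_t=tu+(1-t)Sz_t, \tag{1.1}$$
whose convergence is due to Reich [14] and to Takahashi and Ueda [19].

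In 2010, Maingé [11] showed that nonexpansiveness is unnecessary in Hilbert spaces. An averaged viscosity iteration converges strongly there whenever $S$ is quasi-nonexpansive and $I-S$ is demiclosed at zero. Aoyama and Kohsaka [2] treated sequences of such mappings.

In 2012, López et al. [10] combined Halpern's iteration with forward-backward splitting for accretive operators. In 2017, Sitthithakerngkiet, Promluang, Thounthong and Kumam [15] considered the scheme
$$\begin{cases}y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)SJ^A_{r_n}(y_n-r_nBy_n+e_n).\end{cases}\tag{1.2}$$
In their Theorem 3.2, $S$ is nonexpansive, $A$ is $m$-accretive, $B$ is $\alpha$-inverse strongly accretive, and $E$ is uniformly convex and 2-uniformly smooth with constant $K$. The parameters satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$, $r_n\to r\in(0,\alpha/K^2)$ and $\sum\|e_n\|<\infty$. The duality mapping is also assumed to be weakly sequentially continuous, which excludes $L_q[0,1]$ for $q\ne2$.

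In 2019, Aoyama and Toyoda [3] proved convergence of Halpern and viscosity iterations for strongly nonexpansive sequences. Their setting includes all uniformly convex spaces with a uniformly Gâteaux differentiable norm. They need neither weak continuity of the duality mapping nor convergent step sizes, but their proof relies on (1.1), and hence on nonexpansiveness.

This leaves the question of whether Maingé's theorem has a counterpart in spaces such as $L_q[0,1]$. For quasi-nonexpansive $S$, the contraction principle no longer provides the curve (1.1), and weak limits cannot be passed through the duality mapping. A result under weak demiclosedness is stated for uniformly convex spaces in [5, Theorem 3], but formula (2.13) in its proof makes exactly this passage to the limit.

The aim of this paper is to answer the question. Theorem 3.2 proves strong convergence of (1.2) for quasi-nonexpansive data that are demiclosed with respect to Lim's $\Delta$-convergence [9]. It holds in every uniformly convex space with a uniformly Gâteaux differentiable norm, under weaker control conditions than those of [15]. The new step is to show that the asymptotic radius of the iterates decays, which forces the orbit to be relatively compact. Theorem 3.5 shows that, among these spaces, the version with weak demiclosedness holds precisely in those with Opial's property.

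## 2. Preliminaries

Throughout, **$E$ is a real uniformly convex Banach space with a uniformly Gâteaux differentiable norm**, and $C\subset E$ is nonempty, closed and convex. Then $E$ is reflexive, the normalized duality mapping $J$ is single-valued and homogeneous, and
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle,\qquad x,y\in E.\tag{2.1}$$
For each $v\in E$, the function $x\mapsto\langle v,Jx\rangle$ is uniformly continuous on bounded sets; see [18]. The space has *Opial's property* if $x_n\rightharpoonup x$ and $y\neq x$ imply $\liminf\|x_n-x\|<\liminf\|x_n-y\|$.

A bounded sequence $\{x_n\}\subset C$ *$\Delta$-converges* to $z\in C$, written $x_n\xrightarrow{\Delta}z$, if
$$\limsup_{n\to\infty}\big(\|x_n-z\|-\|x_n-y\|\big)\le0\quad\text{for all }y\in C.$$
This property passes to subsequences, and to any $\{x_n'\}\subset C$ with $x_n-x_n'\to0$. In Hilbert spaces it is weak convergence.

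We use the following classes of operators.

1. $f:C\to C$ is a *$k$-contraction* if it is Lipschitz with constant $k\in[0,1)$.
2. $S:C\to C$ is *quasi-nonexpansive* if $\operatorname{Fix}(S)\ne\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in\operatorname{Fix}(S)$.
3. $S:C\to C$ is *$\Delta$-demiclosed* if $x_n\xrightarrow{\Delta}z$ and $x_n-Sx_n\to0$ imply $Sz=z$. It is *weakly demiclosed* if the same holds with $x_n\rightharpoonup z$.
4. $A:D(A)\subset E\to2^E$ is *accretive* if $\|x-y\|\le\|x-y+t(a-b)\|$ whenever $a\in Ax$, $b\in Ay$ and $t>0$. Then $J^A_r:\operatorname{Ran}(I+rA)\to D(A)$ is nonexpansive. If these ranges equal $E$, then $A$ is *$m$-accretive*.
5. $B:C\to E$ is *$\alpha$-inverse strongly accretive*, where $\alpha>0$, if $\langle Bx-By,J(x-y)\rangle\ge\alpha\|Bx-By\|^2$ for all $x,y\in C$.

**Lemma 2.1** ([20]). *For each $R>0$ there is a continuous strictly increasing $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that, for $\|x\|,\|y\|\le R$ and $\theta\in[0,1]$,*
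$$\|\theta x+(1-\theta)y\|^2\le\theta\|x\|^2+(1-\theta)\|y\|^2-\theta(1-\theta)g(\|x-y\|).$$

**Lemma 2.2** ([21]). *Let $a_n,c_n\ge0$, $t_n\in[0,1]$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n+c_n$. If $\sum t_n=\infty$, $\limsup b_n\le0$ and $\sum c_n<\infty$, then $a_n\to0$.*

**Lemma 2.3** ([6]). *The fixed point set of a quasi-nonexpansive mapping of $C$ into itself is closed and convex.*

A *mean* is a positive linear functional $\mu$ on $\ell_\infty$ with $\mu(1)=1$. We write $\mu_na_n$ for its value at $\{a_n\}$. The limit $\lim_{\mathcal U}$ along an ultrafilter $\mathcal U$ is a mean. Part (2) below is an approximate form of the optimality condition in [19].

**Lemma 2.4.** *Let $\mu$ be a mean, let $\{x_n\}\subset C$ be bounded, and put $\varphi(y)=\mu_n\|x_n-y\|^2$.*

1. *The function $\varphi$ has exactly one minimizer on each nonempty closed convex set.*
2. *Let $p,p+v\in C$ and $\sup_n\|x_n-p\|\le R$. If $\varphi(p)\le\min_C\varphi+\eta$, then*
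$$2\mu_n\langle v,J(x_n-p)\rangle\le\omega(\eta),$$
*where the function $\omega$ depends only on $v$ and $R$, and $\lim_{\eta\downarrow0}\omega(\eta)=\omega(0)=0$.*

*Proof.* The function $\varphi$ is continuous and coercive, and it is strictly convex by Lemma 2.1. Reflexivity gives (1). For $0<\theta\le1$, (2.1) yields
$$\varphi(p)-\eta\le\varphi(p+\theta v)\le\varphi(p)-2\theta\,\mu_n\langle v,J(x_n-p-\theta v)\rangle .$$
Thus (2) holds with
$$\omega(\eta)=\inf_{0<\theta\le1}\Big\{\frac\eta\theta+2\sup_{\|x\|\le R}|\langle v,Jx-J(x-\theta v)\rangle|\Big\},$$
since the supremum tends to $0$ with $\theta$. $\square$

**Lemma 2.5.** *Let $\{x_n\}\subset C$ be bounded and let $\mathcal U$ be a free ultrafilter on $\mathbb N$.*

1. *If $x_n\xrightarrow{\Delta}z$, $z'\in C$ and $\limsup(\|x_n-z'\|-\|x_n-z\|)\le0$, then $z'=z$. In particular, every nonexpansive $S:C\to C$ is $\Delta$-demiclosed.*
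2. *If $z$ minimizes $\varphi=\lim_{\mathcal U}\|x_n-\cdot\|^2$ on $C$, then a subsequence of $\{x_n\}$ $\Delta$-converges to $z$.*

*Proof.* In (1), both $z$ and $z'$ minimize $\varphi$ on $C$, so they coincide. For the assertion about $S$, take $z'=Sz$.

For (2), the closed span of $\{J(x_n-z)\}$ is separable and reflexive, so its balls are weakly compact and weakly metrizable. Hence the weak limit $\xi$ of $J(x_n-z)$ along $\mathcal U$ exists and is the weak limit of a subsequence. Lemma 2.4(2) with $\eta=0$ gives $\langle y-z,\xi\rangle\le0$ for all $y\in C$. By (2.1),
$$\|x_n-z\|^2\le\|x_n-y\|^2+2\langle y-z,J(x_n-z)\rangle,$$
so this subsequence $\Delta$-converges to $z$. $\square$

## 3. Main results

We begin with a convergence principle for sequences. For a $k$-contraction $f$, put
$$G(x,p)=(1-k)\|x-p\|^2-2\langle f(p)-p,J(x-p)\rangle .$$
Given weights $\lambda_n>0$, call a nonnegative sequence $\{\gamma_n\}$ *negligible* if $\gamma_n\le\lambda_na_n+b_n$ for some $a_n,b_n\ge0$ with $a_n\to0$ and $\sum b_n<\infty$.

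**Lemma 3.1.** *Let $W:C\to C$ be quasi-nonexpansive, let $F=\operatorname{Fix}(W)$, and let $f:C\to C$ be a $k$-contraction. Let $\lambda_n\in(0,1]$ satisfy $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Suppose that a bounded sequence $\{x_n\}\subset C$ and numbers $d_n\ge0$ have the following properties.*

(i) *For each $p\in F$ there is a negligible sequence $\{\gamma_n(p)\}$ such that*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\lambda_nG(x_n,p)+\gamma_n(p).$$

(ii) *There is $L$ such that $\sum_{n=m}^{m'}\lambda_nd_n\le L\big(1+\sum_{n=m}^{m'}\lambda_n\big)$ for all $m\le m'$.*

(iii) *If a subsequence satisfies $x_{n_i}\xrightarrow{\Delta}z$ and $\sup_id_{n_i}<\infty$, then $z\in F$.*

*Then there is a unique $\bar x\in F$ such that*
$$\langle f(\bar x)-\bar x,J(p-\bar x)\rangle\le0\quad\text{for all }p\in F,\tag{3.1}$$
*and $\{x_n\}$ converges strongly to $\bar x$.*

*Proof.* Fix $p_0\in F$ and $R>0$ with $\sup_n\|x_n-p_0\|\le R$. Put
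$$F_0=\{p\in F:\|p-p_0\|\le2R\},\qquad M=\sup\{|G(x_n,p)|:n\ge0,\ p\in F_0\}<\infty .$$
Fix a free ultrafilter $\mathcal U$. For any indices $l_i$, the function $y\mapsto\lim_{\mathcal U}\|x_{l_i}-y\|^2$ is at most $R^2$ at $p_0$ and exceeds $R^2$ when $\|y-p_0\|>2R$. Its minimizers on $F$ and on $C$ therefore lie within $2R$ of $p_0$.

Steps 1–3 show that an arbitrary subsequence $\{x_{m_i}\}$ has a norm cluster point in $F$.

**Step 1.** *The asymptotic radius as a function of time.*

As in the ODE method of stochastic approximation [4], we measure time by $t_n=\sum_{j<n}\lambda_j$. For $s\in\mathbb R$, let $n_i(s)$ be the least $n$ with $t_n\ge t_{m_i}+s$. Then $n_i(0)=m_i$. As $i\to\infty$, we have $n_i(s)\to\infty$ and $t_{n_i(s)}-t_{m_i}\to s$. Define
$$\Phi_s(y)=\lim_{\mathcal U}\|x_{n_i(s)}-y\|^2,\qquad \psi(s)=\min_F\Phi_s\in[0,R^2].$$
By Lemmas 2.3 and 2.4, the minimum is attained, necessarily in $F_0$.

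Let $s<s'$ and $p\in F_0$. Over the range $n_i(s)\le n<n_i(s')$, the sum of the $\lambda_n$ tends to $s'-s$ and the sum of the $\gamma_n(p)$ tends to $0$. Hence, if $n_i(s)\le l_i\le n_i(s')$ for large $i$, summing (i) gives
$$\Phi_{s'}(p)-M(s'-s)\le\lim_{\mathcal U}\|x_{l_i}-p\|^2\le\Phi_s(p)+M(s'-s).\tag{3.2}$$
Taking $l_i=n_i(s')$ and letting $p$ minimize $\Phi_s$ on $F$, we obtain
$$\psi(s')\le\psi(s)+M(s'-s).\tag{3.3}$$

**Step 2.** *Let $c=(1-k)/2$. If $\psi(s)>0$, then $\psi(s+h)\le(1-ch)\psi(s)$ for all sufficiently small $h>0$.*

Let $p\in F_0$ minimize $\Phi_s$ on $F$, and suppose that $h\in(0,1)$ satisfies
$$\psi(s+h)>(1-ch)\psi(s).\tag{3.4}$$
Put $N_i=\{n:n_i(s)\le n<n_i(s+h)\}$ and $\Lambda_i=\sum_{n\in N_i}\lambda_n$, so that $\Lambda_i\to h$. By (i) and (3.4),
$$\lim_{\mathcal U}\sum_{n\in N_i}\lambda_nG(x_n,p)\le\Phi_s(p)-\Phi_{s+h}(p)\le\psi(s)-\psi(s+h)\le ch\,\psi(s).$$
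For large $i$, choose $l_i\in N_i$ minimizing $G(x_n,p)+h^2d_n$ over $N_i$. The minimum is at most the weighted average, so (ii) gives
$$G(x_{l_i},p)+h^2d_{l_i}\le\frac1{\Lambda_i}\sum_{n\in N_i}\lambda_nG(x_n,p)+\frac{h^2L(1+\Lambda_i)}{\Lambda_i}.$$
Since $|G(x_n,p)|\le M$, the sequence $\{d_{l_i}\}$ is bounded. Moreover,
$$\lim_{\mathcal U}G(x_{l_i},p)\le c\,\psi(s)+2Lh.\tag{3.5}$$

Let $z$ minimize $\varphi=\lim_{\mathcal U}\|x_{l_i}-\cdot\|^2$ on the whole of $C$. Since $l_i\to\infty$, Lemma 2.5(2) and (iii) show that $z\in F$, and hence $z\in F_0$. Applying (3.2) to $z$ and to $p$, and using (3.4), we get
$$\min_C\varphi=\varphi(z)\ge\psi(s+h)-Mh\ge\psi(s)-(M+R^2)h,\qquad \varphi(p)\le\psi(s)+Mh.$$
Thus $p$ minimizes $\varphi$ on $C$ up to the error $(2M+R^2)h$. Lemma 2.4(2), with $v=f(p)-p$ and radius $3R$, now gives
$$\lim_{\mathcal U}G(x_{l_i},p)\ge2c\big(\psi(s)-(M+R^2)h\big)-\omega\big((2M+R^2)h\big).$$
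Together with (3.5), this yields
$$c\,\psi(s)\le(2L+M+R^2)h+\omega\big((2M+R^2)h\big).$$
The point $p$, and therefore $\omega$, does not depend on $h$. The right side tends to $0$ with $h$, so (3.4) fails for all small $h$.

**Step 3.** *We have $\psi(0)=0$.*

Suppose that $\psi(0)=2a>0$, and put $\ell(s)=a-cas$. Choose $s_0<0$ with $\ell(s_0)\ge R^2$, and let
$$s^*=\sup\{s\in[s_0,0]:\psi(s)\le\ell(s)\}.$$
By (3.3), $\psi(s^*)\le\ell(s^*)$, so $s^*<0$. If $\psi(s^*)<\ell(s^*)$, then (3.3) gives $\psi(s^*+h)\le\ell(s^*+h)$ for small $h>0$. If $\psi(s^*)=\ell(s^*)$, then $\psi(s^*)\ge a$, and Step 2 gives
$$\psi(s^*+h)\le\ell(s^*)-cah=\ell(s^*+h)$$
for small $h>0$. Both cases contradict the definition of $s^*$.

Hence $\lim_{\mathcal U}\|x_{m_i}-p\|=0$ for some $p\in F$. Since $\{m_i\}$ was arbitrary, $\{x_n\}$ is relatively compact and $\operatorname{dist}(x_n,F)\to0$.

**Step 4.** *Problem (3.1) has a unique solution.*

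Define a mean by $\mu_na_n=\lim_{N\to\mathcal U}t_N^{-1}\sum_{n<N}\lambda_na_n$. It vanishes on null sequences. Summing (i) and using $\sum_{n<N}\gamma_n(p)=o(t_N)$ gives
$$\mu_nG(x_n,p)\le0\quad\text{for all }p\in F.\tag{3.6}$$
Let $\bar x$ minimize $\mu_n\|x_n-\cdot\|^2$ on $C$. Quasi-nonexpansiveness implies
$$\|x_n-W\bar x\|\le\|x_n-\bar x\|+2\operatorname{dist}(x_n,F).$$
So $W\bar x$ is also a minimizer, and $\bar x\in F$. Lemma 2.4(2) gives $\mu_n\langle f(\bar x)-\bar x,J(x_n-\bar x)\rangle\le0$. Then (3.6) with $p=\bar x$ gives $\mu_n\|x_n-\bar x\|^2=0$.

Fix $p\in F$. The function $G(\cdot,p)$ is continuous and bounded on bounded sets. For each $\varepsilon>0$ there is therefore $K_\varepsilon$ with
$$|G(x_n,p)-G(\bar x,p)|\le\varepsilon+K_\varepsilon\|x_n-\bar x\|^2\quad\text{for all }n.$$
Thus (3.6) implies $G(\bar x,p)\le0$, and so $\langle f(p)-p,J(\bar x-p)\rangle\ge0$. Replace $p$ by $\bar x+\theta(p-\bar x)\in F$, divide by $\theta$, and let $\theta\downarrow0$. This proves (3.1).

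If $x'$ is another solution, adding the two inequalities gives $\|\bar x-x'\|^2\le k\|\bar x-x'\|^2$, so $x'=\bar x$.

**Step 5.** *Convergence.*

By Step 3 and (3.1), $\limsup_n\langle f(\bar x)-\bar x,J(x_n-\bar x)\rangle\le0$. Lemma 2.2, applied to (i) with $p=\bar x$, gives $x_n\to\bar x$. $\square$

We now state the assumptions on the operators. They involve a constant $\rho>0$.

**(H1)** $A$ is accretive with $D(A)\subset C$, $B:C\to E$, and $(I-rB)(C)\subset\operatorname{Ran}(I+rA)$ for $0<r\le\rho$.

The range condition is automatic when $A$ is $m$-accretive. Under (H1), $T_r:=J^A_r(I-rB)$ maps $C$ into $C$, and
$$u=T_ry\iff r^{-1}(y-u)-By\in Au.\tag{3.7}$$
In particular, $\operatorname{Fix}(T_r)=(A+B)^{-1}(0)$.

**(H2)** $S:C\to C$, the set $\Omega=\operatorname{Fix}(S)\cap(A+B)^{-1}(0)$ is nonempty, and for all $x\in C$ and $p\in\Omega$,
$$\|Sx-p\|\le\|x-p\|,\qquad\|(I-\rho B)x-(I-\rho B)p\|\le\|x-p\|.$$

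**(H3)** $S$ and $T_\rho$ are $\Delta$-demiclosed.

If $S$ and $I-\rho B$ are nonexpansive and $\Omega\neq\emptyset$, then (H2) holds, and so does (H3) by Lemma 2.5(1).

**Theorem 3.2.** *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $C\subset E$ be nonempty, closed and convex. Assume* (H1)–(H3), *and let $f:C\to C$ be a $k$-contraction. Starting from $x_0\in C$, let*
$$\begin{cases}y_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\\ w_n\in C,\quad\|w_n-T_{r_n}y_n\|\le\varepsilon_n,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)Sw_n,\end{cases}\tag{3.8}$$
*where $\alpha_n,\beta_n\in(0,1)$, $r_n\in(0,\rho)$ and $\varepsilon_n\ge0$ satisfy:*

(a) $\sum_n\alpha_n(1-\beta_n)=\infty$;

(b) $\alpha_n/\beta_n\to0$;

(c) $\liminf_nr_n>0$ *and* $\alpha_n/(\rho-r_n)\to0$;

(d) $\varepsilon_n\le\alpha_na_n+b_n$ *for some $a_n,b_n\ge0$ with $a_n\to0$ and $\sum b_n<\infty$.*

*Then $\{x_n\}$ converges strongly to the unique $\bar x\in\Omega$ such that*
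$$\langle f(\bar x)-\bar x,J(p-\bar x)\rangle\le0\quad\text{for all }p\in\Omega.\tag{3.9}$$

*Proof.* Put $\lambda_n=\alpha_n(1-\beta_n)$, $\theta_n=r_n/\rho$ and $u_n=T_{r_n}y_n$. By (b), $\alpha_n\to0$, and so $\lambda_n\to0$. We verify the hypotheses of Lemma 3.1.

**Step 1.** *$\Omega$ is the fixed point set of a quasi-nonexpansive mapping.*

For $0<r\le\rho$, the mapping $I-rB$ is a convex combination of $I$ and $I-\rho B$. Hence $\|T_rx-p\|\le\|x-p\|$ for $x\in C$ and $p\in\Omega$. Let $W=(S+T_\rho)/2$. If $Wx=x$ and $p\in\Omega$, Lemma 2.1 gives
$$\|x-p\|^2\le\|x-p\|^2-\tfrac14g(\|Sx-T_\rho x\|),$$
so $Sx=T_\rho x=x$. Thus $\operatorname{Fix}(W)=\Omega$, and $W$ is quasi-nonexpansive.

**Step 2.** *The iterates are bounded.*

For $p\in\Omega$, (3.8) and (d) give
$$\|x_{n+1}-p\|\le(1-(1-k)\lambda_n)\|x_n-p\|+\lambda_n(\|f(p)-p\|+a_n)+b_n.$$
By induction,
$$\|x_n-p\|\le\max\Big\{\|x_0-p\|,\frac{\|f(p)-p\|+\sup_ja_j}{1-k}\Big\}+\sum_{j<n}b_j.$$
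Consequently $\{y_n\}$ and $\{w_n\}$ are bounded as well, and $y_n-x_n\to0$.

**Step 3.** *Properties* (i) *and* (ii) *hold.*

Fix $p\in\Omega$. Choose $R>0$ bounding $\|x_n-p\|$, $\|y_n-p\|$ and $\|w_n-p\|$, and take $g$ from Lemma 2.1. By (2.1),
$$\begin{aligned}\|y_n-p\|^2&\le(1-(1-k)\alpha_n)\|x_n-p\|^2+2\alpha_n\langle f(p)-p,J(y_n-p)\rangle\\&\le\|x_n-p\|^2-\alpha_nG(x_n,p)+\alpha_n\eta_n,\end{aligned}\tag{3.10}$$
where $\eta_n=2|\langle f(p)-p,J(y_n-p)-J(x_n-p)\rangle|\to0$.

For the forward step, put
$$v_n=y_n-p-r_n(By_n-Bp)=(1-\theta_n)(y_n-p)+\theta_n\big(y_n-p-\rho(By_n-Bp)\big).$$
By (H2) and Lemma 2.1,
$$\|v_n\|^2\le\|y_n-p\|^2-\theta_n(1-\theta_n)g(\rho\|By_n-Bp\|).\tag{3.11}$$

For the backward step, (3.7) shows that $v_n-(u_n-p)\in r_n(Au_n-Ap)$. Accretivity gives $\|u_n-p\|\le\|\frac12(u_n-p)+\frac12v_n\|$. Applying Lemma 2.1 and rearranging, we get
$$\|u_n-p\|^2\le\|v_n\|^2-\tfrac12g\big(\|y_n-u_n-r_n(By_n-Bp)\|\big).\tag{3.12}$$

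Finally, $\|Sw_n-p\|^2\le\|w_n-p\|^2\le\|u_n-p\|^2+2R\varepsilon_n$, and
$$\|x_{n+1}-p\|^2\le\beta_n\|x_n-p\|^2+(1-\beta_n)\|Sw_n-p\|^2-\beta_n(1-\beta_n)g(\|x_n-Sw_n\|).$$
Combining these estimates with (3.10)–(3.12) yields
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\lambda_nG(x_n,p)-\lambda_nd_n(p)+\gamma_n(p).\tag{3.13}$$
Here $\gamma_n(p)=\lambda_n\eta_n+2R(1-\beta_n)\varepsilon_n$ is negligible, and $d_n(p)\ge0$ is defined by
$$\begin{aligned}\alpha_nd_n(p)={}&\beta_ng(\|x_n-Sw_n\|)+\theta_n(1-\theta_n)g(\rho\|By_n-Bp\|)\\&+\tfrac12g\big(\|y_n-u_n-r_n(By_n-Bp)\|\big).\end{aligned}$$
This proves (i). Fix $p_0\in\Omega$ and set $d_n=d_n(p_0)$. Summing (3.13) for $p=p_0$ proves (ii), because $\|x_n-p_0\|$ and $G(x_n,p_0)$ are bounded.

**Step 4.** *Property* (iii) *holds.*

Consider a subsequence along which $d_n$ is bounded and $x_n\xrightarrow{\Delta}z$. All limits in this step are taken along it. By (b) and (c), the quantities $\beta_n/\alpha_n$, $\theta_n(1-\theta_n)/\alpha_n$ and $1/\alpha_n$ tend to infinity. The definition of $d_n$ therefore gives
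$$x_n-Sw_n\to0,\qquad By_n-Bp_0\to0,\qquad y_n-u_n\to0.$$
Since $\varepsilon_n\to0$ and $y_n-x_n\to0$, we also have $w_n-x_n\to0$. Thus $w_n\xrightarrow{\Delta}z$ and $w_n-Sw_n\to0$, so $Sz=z$.

By (3.7), $u_n=J^A_\rho\big(u_n+\theta_n^{-1}(y_n-u_n)-\rho By_n\big)$. Hence $\|T_\rho y_n-u_n\|\le(\theta_n^{-1}-1)\|y_n-u_n\|$, and
$$\|y_n-T_\rho y_n\|\le\frac{\rho}{r_n}\|y_n-u_n\|\to0.$$
As $y_n\xrightarrow{\Delta}z$, we obtain $T_\rho z=z$. So $z\in\Omega$, and Lemma 3.1 completes the proof. $\square$

We next specialize to the setting of [15], which includes $L_q$ for $2\le q<\infty$ once weak continuity of $J$ is dropped.

**Corollary 3.3.** *Let $E$ be uniformly convex and 2-uniformly smooth with constant $K$. Let $A$ be $m$-accretive with $D(A)\subset C$, let $B:C\to E$ be $\alpha$-inverse strongly accretive, and let $f:C\to C$ be a contraction. Let $S:C\to C$ be quasi-nonexpansive and $\Delta$-demiclosed, with $\Omega\ne\emptyset$. If the parameters are as in Theorem 3.2 with $\rho=\alpha/K^2$ and $\varepsilon_n=\|e_n\|$, then the sequence (1.2) converges strongly to the solution of (3.9).*

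*Proof.* By [1] (see also [15, Lemma 2.6]),
$$\|(I-rB)x-(I-rB)y\|^2\le\|x-y\|^2-2r(\alpha-K^2r)\|Bx-By\|^2.$$
Hence $I-\rho B$ and $T_\rho$ are nonexpansive. Apply Theorem 3.2 with $w_n=J^A_{r_n}(y_n-r_nBy_n+e_n)$. $\square$

When $S$ is nonexpansive, (3.9) is the usual characterization of $\bar x=Q_\Omega f(\bar x)$, where $Q_\Omega$ is the sunny nonexpansive retraction of $C$ onto $\Omega$. The parameter conditions of [15] imply (a)–(d), so Corollary 3.3 contains [15, Theorem 3.2].

Lemma 3.1 also applies to Halpern's iteration for a sequence of mappings.

**Corollary 3.4.** *Let $W:C\to C$ be quasi-nonexpansive and $\Delta$-demiclosed, and let $p_0\in F=\operatorname{Fix}(W)$. Let $S_n:C\to C$ satisfy $\|S_nx-p\|\le\|x-p\|$ for $x\in C$ and $p\in F$. Assume that*
$$\|y_i-p_0\|-\|S_{n_i}y_i-p_0\|\to0\quad\Longrightarrow\quad y_i-Wy_i\to0$$
*for every bounded $\{y_i\}\subset C$ and every strictly increasing $\{n_i\}$. If $u,v_0\in C$, $\alpha_n\in(0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then*
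$$v_{n+1}=\alpha_nu+(1-\alpha_n)S_nv_n$$
*converges strongly to the solution of (3.1) with $f\equiv u$.*

*Proof.* By induction, $\|v_n-p_0\|\le\max\{\|u-p_0\|,\|v_0-p_0\|\}$. Put $x_n=S_nv_n$ and $y_n=v_{n+1}$. Then $y_n-x_n\to0$, $x_{n+1}=S_{n+1}y_n$, and (3.10) holds for $p\in F$. Take
$$\lambda_n=\alpha_n,\qquad d_n=\alpha_n^{-1}\big(\|y_n-p_0\|^2-\|x_{n+1}-p_0\|^2\big)\ge0.$$
Properties (i) and (ii) follow from (3.10). If $\{d_{n_i}\}$ is bounded, the hypothesis gives $y_{n_i}-Wy_{n_i}\to0$, which proves (iii). Lemma 3.1 now applies. $\square$

By [3, Lemma 3.2], these hypotheses hold under the assumptions of [3, Corollary 3.4], where $W$ and all $S_n$ are nonexpansive.

Agreement of weak convergence and $\Delta$-convergence is known to be tied to Opial's property; see [16]. The next theorem shows that any disagreement between them makes the algorithm fail for some weakly demiclosed mapping.

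**Theorem 3.5.** *For a uniformly convex space $E$ with a uniformly Gâteaux differentiable norm, the following are equivalent.*

1. *$E$ has Opial's property.*
2. *Theorem 3.2 holds in $E$ with "weakly demiclosed" in place of "$\Delta$-demiclosed" in* (H3).
3. *For every $u\in E$ and every continuous, quasi-nonexpansive, weakly demiclosed $S:E\to E$, the sequence defined by $\alpha_n=1/(n+2)$ and*
$$x_0=0,\qquad y_n=\alpha_nu+(1-\alpha_n)x_n,\qquad x_{n+1}=\tfrac12(x_n+Sy_n)\tag{3.14}$$
*converges strongly.*

*Proof.* Assume (1), and let $x_n\xrightarrow{\Delta}z$. Choose a subsequence converging weakly to some $w\in C$, along which $\|x_n-z\|$ and $\|x_n-w\|$ converge. The first limit is at most the second, so $w=z$. Hence weakly demiclosed mappings are $\Delta$-demiclosed, and (2) follows. Taking $C=E$ and $A=B=0$ shows that (2) implies (3).

It remains to disprove (3) when (1) fails.

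**Step 1.** *Choice of the anchor.*

After translating and passing to a subsequence, there are $z_j\rightharpoonup0$ and $y\ne0$ with $\lim\|z_j-y\|\le\lim\|z_j\|=:b$. Necessarily $b>0$. Lemma 2.1 gives $\limsup\|z_j-y/2\|^2<b^2$, while (2.1) gives
$$\|z_j\|^2\le\|z_j-y/2\|^2+\langle y,Jz_j\rangle.$$
So $\liminf\langle y,Jz_j\rangle>0$. Discard finitely many terms, normalize, and let $u$ be a large multiple of $y$. Then
$$\|z_j\|=1,\qquad z_j\rightharpoonup0,\qquad\langle u,Jz_j\rangle\ge3.$$
A finite-dimensional subspace contains $z_j$ for only finitely many $j$. We may therefore also assume that $u,z_0,z_1,\dots$ are linearly independent.

**Step 2.** *Construction of the orbit.*

Put $(\tau_0,j_0)=(0,0)$ and
$$(\tau_{n+1},j_{n+1})=\begin{cases}(\tau_n+\alpha_n/2,\ j_n),&\tau_n<1/2,\\(0,\ j_n+1),&\tau_n\ge1/2.\end{cases}$$
Then $0\le\tau_n\le1$, and the second case occurs infinitely often because $\sum\alpha_n=\infty$. Hence $x_n:=\tau_nz_{j_n}$ tends weakly to $0$ but does not converge strongly.

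Define $y_n$ as in (3.14), and put $s_n=2x_{n+1}-x_n$. The vector $s_n$ equals either $(\tau_n+\alpha_n)z_{j_n}$ or $-x_n$. Therefore
$$\|y_n\|\ge\langle y_n,Jz_{j_n}\rangle\ge\tau_n+2\alpha_n\ge\|s_n\|+\alpha_n.\tag{3.15}$$

**Step 3.** *Construction of $S$.*

The $y_n$ are nonzero and distinct, since their coefficients of $u$ are. As $y_n\rightharpoonup0$, they have no nonzero norm cluster point. Choose pairwise disjoint closed balls $D_n$ with centers $y_n$ and radii $0<\delta_n\le\alpha_n/2$. Define
$$Sw=\Big(1-\frac{\|w-y_n\|}{\delta_n}\Big)s_n\quad(w\in D_n),\qquad Sw=0\quad\Big(w\notin\bigcup_nD_n\Big).$$
Then $Sy_n=s_n$, so $\{x_n\}$ satisfies (3.14). By (3.15),
$$\|Sw\|\le\|w\|-\alpha_n/2\quad\text{for }w\in D_n.\tag{3.16}$$
Thus $\operatorname{Fix}(S)=\{0\}$, and $S$ is quasi-nonexpansive and continuous at $0$. Every other point has a neighborhood meeting only finitely many balls, so $S$ is continuous everywhere.

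Let $w_i\rightharpoonup w$ and $w_i-Sw_i\to0$. By (3.16), each $D_n$ contains $w_i$ for only finitely many $i$. If a subsequence lies outside all the balls, it tends to $0$ in norm. Otherwise a subsequence lies in balls whose indices tend to infinity, and it tends weakly to $0$. In both cases $w=0$. Hence $S$ is weakly demiclosed, and (3) fails. $\square$

In particular, weak demiclosedness is insufficient in $L_q[0,1]$ for $1<q<\infty$, $q\ne2$, because these spaces lack Opial's property [13].

## 4. Some applications

### 4.1. Application to generalized nonexpansive mappings

A mapping $S:C\to C$ satisfies *condition* (E) of [7] if, for some $\kappa\ge1$,
$$\|x-Sy\|\le\kappa\|x-Sx\|+\|x-y\|,\qquad x,y\in C.\tag{4.1}$$
Mappings with Suzuki's condition (C) satisfy (4.1) with $\kappa=3$; see [17].

**Theorem 4.1.** *Assume* (H1), *let $I-\rho B$ be nonexpansive, and let $S$ satisfy condition* (E), *with $\Omega\ne\emptyset$. If $E$, $f$ and the parameters are as in Theorem 3.2, then the sequence (3.8) converges strongly to the solution of (3.9).*

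*Proof.* Taking $x\in\operatorname{Fix}(S)$ in (4.1) shows that $S$ is quasi-nonexpansive. If $x_n\xrightarrow{\Delta}z$ and $x_n-Sx_n\to0$, then (4.1) gives $\|x_n-Sz\|\le\|x_n-z\|+o(1)$. By Lemma 2.5(1), $Sz=z$. Theorem 3.2 applies. $\square$

### 4.2. Application to pointwise convex constraints

Let $\nu$ be a finite measure, let $1<q<\infty$, and take $C=E=L_q(\nu;\mathbb R^d)$, with the Euclidean norm $|\cdot|$ on $\mathbb R^d$. This space is uniformly convex and uniformly smooth. Let $h:\mathbb R^d\to\mathbb R$ be convex with $Z=\{h\le0\}\ne\emptyset$, and let $h'$ be a Borel selection of $\partial h$. The classical subgradient projector is
$$\sigma(\xi)=\begin{cases}\xi-\dfrac{h(\xi)}{|h'(\xi)|^2}h'(\xi),&h(\xi)>0,\\ \xi,&h(\xi)\le0.\end{cases}$$

**Theorem 4.2.** *In this setting, let $Sx=\sigma\circ x$, let $A$ be $m$-accretive, and let $I-\rho B$ be nonexpansive. Suppose that*
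$$\Omega=\{x\in(A+B)^{-1}(0):h\circ x\le0\ \text{a.e.}\}\ne\emptyset.$$
*If $f$ and the parameters are as in Theorem 3.2, then the sequence (3.8) converges in $L_q$ to the solution of (3.9).*

*Proof.* For $\xi\notin Z$, the point $\sigma(\xi)$ is the projection of $\xi$ onto a half-space containing $Z$. Hence $|\sigma(\xi)-\zeta|\le|\xi-\zeta|$ for all $\zeta\in Z$. It follows that $S$ maps $E$ into $E$ and is quasi-nonexpansive, with $\operatorname{Fix}(S)=\{x:x\in Z\text{ a.e.}\}$.

Let $x_n\xrightarrow{\Delta}z$ and $x_n-Sx_n\to0$. On the compact set $\{\xi:|\xi|\le N,\ \operatorname{dist}(\xi,Z)\ge\varepsilon\}$, the function $|\xi-\sigma(\xi)|=h(\xi)/|h'(\xi)|$ has a positive lower bound $c_{N,\varepsilon}$. Thus
$$\nu\{\operatorname{dist}(x_n,Z)\ge\varepsilon\}\le N^{-q}\|x_n\|^q+c_{N,\varepsilon}^{-q}\|x_n-Sx_n\|^q .$$
Letting $n\to\infty$ and then $N\to\infty$ shows that $\operatorname{dist}(x_n,Z)\to0$ in measure.

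Put $z'=P_Z\circ z\in E$, where $P_Z$ is the Euclidean projection onto $Z$. Since $P_Z$ is nonexpansive, we have pointwise
$$|x_n-z'|\le|x_n-z|+\min\{\operatorname{dist}(x_n,Z),|z-z'|\}.$$
The last term tends to $0$ in $L_q$ by dominated convergence. Lemma 2.5(1) gives $z=z'\in\operatorname{Fix}(S)$. So $S$ is $\Delta$-demiclosed, and Theorem 3.2 applies. $\square$

## 5. Examples

The first example shows that Theorem 3.2 reaches beyond condition (E).

**Example 5.1.** In Section 4.2, take $E=L_q[0,1]$. Let $h$ be the continuous function with $h(t)=t$ for $t\le0$ and slope $j!$ on $(j-1,j)$ for $j\ge1$. For the constant functions $x=j+\delta$ and $y=j-\delta$, as $\delta\downarrow0$,
$$\|x-Sy\|\to\frac{h(j)}{j!},\qquad\|x-Sx\|\to\frac{h(j)}{(j+1)!},\qquad\|x-y\|\to0.$$
So $S$ is discontinuous, and (4.1) would require $\kappa\ge j+1$ for every $j$. Nevertheless, $S$ is quasi-nonexpansive and $\Delta$-demiclosed.

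The other two examples show that the ratios in (b) and (c) cannot merely be assumed bounded, however small the bound. Fix $N\ge1$, and put $\alpha_n=1/(n+2N)$ and $\varepsilon_n=0$.

**Example 5.2.** Let $C=E$ be the Euclidean plane, $A=B=0$, $\rho=1$, $r_n=1/2$ and $\beta_n=N\alpha_n$. Let $f\equiv x_0=(1,0)$. With $v_\pm=(1,\pm1)/\sqrt2$, put $Sw=\|w\|v_-$ if $w_2\ge0$, and $Sw=\|w\|v_+$ otherwise. Then $\|Sw\|=\|w\|$ and $\|w-Sw\|\ge\|w\|/\sqrt2$, so (H1)–(H3) hold with $\Omega=\{0\}$.

The iterates stay in the cone $\{w:w_1\ge|w_2|\}$. Taking inner products with $x_n$ and $Sy_n$, respectively, gives
$$\|y_n\|\ge(1-\alpha_n)\|x_n\|+\alpha_n/\sqrt2,\qquad\|x_{n+1}\|\ge(1-\beta_n)\|y_n\|.$$
Hence $\|x_{n+1}\|\ge(1-(N+1)\alpha_n)\|x_n\|+\alpha_n/3$. By induction, $\|x_n\|\ge1/(3N+3)$ for all $n$. The only hypothesis that fails is (b), since $\alpha_n/\beta_n=1/N$.

**Example 5.3.** Let $C=E=\mathbb R$, $A=0$, $B=I$, $S=-I$ and $\rho=2$, so that $\Omega=\{0\}$. Take $f\equiv x_0=1$, $\beta_n=1/2$ and $r_n=2-N\alpha_n$. Then $x_n\in[0,1]$ and
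$$x_{n+1}=x_n+\tfrac12\alpha_n\big(1-(N+1)x_n\big)+O(\alpha_n^2).$$
By Lemma 2.2, $x_n\to1/(N+1)\notin\Omega$. Only the second part of (c) fails, since $\alpha_n/(\rho-r_n)=1/N$.

## 6. Conclusions and remarks

In uniformly convex spaces with a uniformly Gâteaux differentiable norm, the results compare with earlier work as follows.

1. Theorem 3.2 contains [15, Theorem 3.2]. It replaces nonexpansiveness of $S$ and inverse strong accretivity of $B$ by (H2) and (H3). It removes weak continuity of $J$ and 2-uniform smoothness, and it weakens the conditions on $\beta_n$, $r_n$ and the errors.
2. For nonexpansive mappings, the methods of Aoyama and Toyoda [3] already avoid weak continuity of $J$ and convergence of the step sizes. The advance over [3] is the passage to quasi-nonexpansive, $\Delta$-demiclosed mappings in Theorem 3.2 and Corollary 3.4. The results of [3] without uniform convexity are not covered here.
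3. Theorem 3.2 and Corollary 3.4 give Banach space counterparts of the Hilbert space theorems in [2, 11], valid in every $L_q$ with $1<q<\infty$.
4. Theorem 3.5 shows that Opial's property is exactly what is needed to retain the weak demiclosedness assumption of the Hilbert space theory.

## References

[1] K. Aoyama, H. Iiduka, W. Takahashi, *Weak convergence of an iterative sequence for accretive operators in Banach spaces*, Fixed Point Theory Appl., **2006** (2006), 13 pages.

[2] K. Aoyama, F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl., **2014** (2014), Article 17.

[3] K. Aoyama, M. Toyoda, *Approximation of common fixed points of strongly nonexpansive sequences in a Banach space*, J. Fixed Point Theory Appl., **21** (2019); numbering as in arXiv:1804.10757.

[4] M. Benaïm, *Dynamics of stochastic approximation algorithms*, Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, (1999), 1–68.

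[5] K. Dogan, V. Karakaya, *On some strong convergence results of a new Halpern-type iterative process for quasi-nonexpansive mappings and accretive operators in Banach spaces*, arXiv:1502.06240, (2015).

[6] W. G. Dotson, Jr., *Fixed points of quasi-nonexpansive mappings*, J. Austral. Math. Soc., **13** (1972), 167–170.

[7] J. García-Falset, E. Llorens-Fuster, T. Suzuki, *Fixed point theory for a class of generalized nonexpansive mappings*, J. Math. Anal. Appl., **375** (2011), 185–195.

[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[9] T.-C. Lim, *Remarks on some fixed point theorems*, Proc. Amer. Math. Soc., **60** (1976), 179–182.

[10] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, *Forward-backward splitting methods for accretive operators in Banach spaces*, Abstr. Appl. Anal., **2012** (2012), Article ID 109236.

[11] P.-E. Maingé, *The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces*, Comput. Math. Appl., **59** (2010), 74–79.

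[12] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

[13] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73** (1967), 591–597.

[14] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl., **75** (1980), 287–292.

[15] K. Sitthithakerngkiet, K. Promluang, P. Thounthong, P. Kumam, *Proximal forward-backward splitting method for zeros of sum accretive operators for a fixed point set and inverse problems*, (2017).

[16] S. Solimini, C. Tintarev, *Concentration analysis in Banach spaces*, Commun. Contemp. Math., **18** (2016).

[17] T. Suzuki, *Fixed point theorems and convergence theorems for some generalized nonexpansive mappings*, J. Math. Anal. Appl., **340** (2008), 1088–1095.

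[18] W. Takahashi, *Nonlinear functional analysis*, Yokohama Publishers, Yokohama, (2000).

[19] W. Takahashi, Y. Ueda, *On Reich's strong convergence theorems for resolvents of accretive operators*, J. Math. Anal. Appl., **104** (1984), 546–553.

[20] H.-K. Xu, *Inequalities in Banach spaces with applications*, Nonlinear Anal., **16** (1991), 1127–1138.

[21] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.
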